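# When Does Off-Policy Q-Learning Learn to Plan? Divergence and Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with process rewards has been proposed for language model planning because it should preserve diversity and learn from off-policy data. In the graph model behind this proposal, convergence has been proved for a lookup table, but only the stationary points are known for the linear Transformer. We settle the convergence question. The algorithm can diverge exponentially on rollouts of a perfect base policy, at any exploration rate below one. This happens for the linear Transformer and for infinitely wide ReLU networks of every depth. We then prove two convergence theorems, each with a matching lower bound. On a graph with $n$ nodes and horizon $h$, training is stable for every fixed covering data distribution exactly when, up to constants, the feed-forward learning rate is at most $1/(nh)$ times the attention learning rate. With equal learning rates and clipped bootstrap values, a penalty of order $n$ for invalid moves is necessary and sufficient for convergence on all acyclic graphs under arbitrary, even adversarial, covering data. Neither guarantee uses a target network, and both extend to general fixed features.

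## 1 Introduction

To plan, a language model must combine moves that it has seen separately into routes that it has never seen. Wang et al. (2024) modeled this task as path finding on an unknown graph. They showed that supervised fine-tuning (SFT) does not infer reachability by transitivity.

Wang et al. (2025) studied reinforcement learning in the same model. They found that policy gradient loses diversity, and they recommended Q-learning with process rewards, whose stationary points encode the full adjacency and reachability matrices. A central argument for this recommendation is that Q-learning can use off-policy data. Their convergence proof, however, treats every logit as a separate parameter, so it covers only a model that cannot generalize. Once parameters are shared, the question is whether training reaches the stationary points at all. Appendix A discusses further related work.

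We first show that it need not (**Section 3**). There is a graph of depth three and an SFT policy that solves every training problem such that Q-learning diverges on that policy's exploring rollouts. The correct values are representable, and every transition occurs with positive frequency.

We then determine when a fixed behavior policy is safe (**Section 4**). The deciding quantity is the ratio of the feed-forward learning rate to the attention learning rate. Its critical value is $\Theta((1-\gamma)/n)$ for global convergence with discount $\gamma$. For local convergence of the original undiscounted algorithm on graphs of depth $H$, it is $\Theta(1/(nH))$. Below the threshold, one choice of step sizes works for all covering data distributions.

Finally, we let the data be chosen adaptively (**Section 5**). If bootstrap values are clipped and invalid moves are penalized by at least $2n$, training converges from every initialization under every covering order of the data. A penalty of about $n/6$ does not suffice. With uniform sampling, the model learns all $n^3$ values from $\tilde O(n^2H)$ transitions.

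## 2 Preliminaries

### 2.1 Path Planning Data

Let $\mathcal G$ be a directed graph on a set $\mathcal V$ of $n\ge2$ nodes, with adjacency matrix $\mathbf A$. Set $\mathbf R[i,k]=1$ if $i$ is reachable from $k$, including $k=i$, and $\mathbf R[i,k]=0$ otherwise. The *depth* $H$ of a directed acyclic graph (DAG) is the number of edges on its longest path.

A *state* $(i,j)$ consists of a target $i$ and a current node $j$. A *transition* $\tau=(i,j,k)$ adds a next token $k\in\mathcal V$. It is terminal if $k=i$. Otherwise it leads to $(i,k)$, even when $(j,k)$ is not an edge.

Step $t$ uses a batch $\mathcal B_t$ of at most $B$ transitions, for example one rollout. The data are *stationary* if the batches are i.i.d. In that case $\mu(\tau)$ is the expected multiplicity of $\tau$ in a batch, divided by $B$.

### 2.2 The Q-Learning Algorithm

Let $\delta$ denote an indicator. For a penalty $L\ge1$ and a discount $\gamma\in(0,1]$, the reward and the regression label are

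$$
r(i,j,k)=\delta_{k=i}-L(1-\mathbf A[j,k]),\qquad
Y_Q(i,j,k)=r(i,j,k)+\gamma\,\delta_{k\ne i}\,\sigma\Big(\max_{k'}Q(i,k,k')\Big).
$$

The function $\sigma$ is the identity, the *cap* $\min(v,2)$, or the *clip* $\min(\max(v,0),1)$. The logits are $Q_\theta(\tau)=\langle\theta,\psi(\tau)\rangle$. Writing $Q_t=Q_{\theta_t}$, the update is

$$
\theta_{t+1}=\theta_t-\frac{\eta_t}{B}\sum_{\tau\in\mathcal B_t}\big(Q_t(\tau)-Y_{Q_t}(\tau)\big)\psi(\tau).\tag{1}
$$

The steps $\eta_t\in(0,1/2]$ are deterministic, and $T_t=\sum_{s<t}\eta_s\to\infty$.

The *linear Transformer* of Wang et al. (2024, 2025) has logits

$$
Q(i,j,k)=\mathbf W^V[i,k]+\mathbf W^M[j,k],
$$

where $\mathbf W^V$ comes from attention and $\mathbf W^M$ from the feed-forward block. We train $\mathbf W^M$ at $\rho$ times the rate of $\mathbf W^V$. This is (1) with $\psi(i,j,k)=e^V_{ik}+\sqrt\rho\,e^M_{jk}$. The algorithm of Wang et al. (2025) is the case $\rho=\gamma=L=1$ and $\sigma=\mathrm{id}$.

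The desired limit is

$$
Q^*(i,j,k)=\mathbf R[i,k]\,\gamma^{\mathrm{dist}(k,i)}-L(1-\mathbf A[j,k]),
$$

where the first term is zero if $\mathbf R[i,k]=0$. It satisfies $Q^*=Y_{Q^*}$ when $L=1$, and for every $L\ge1$ when $\sigma$ is the clip. Its positive entries are exactly the moves along edges that keep the target reachable. For $\gamma=1$ these entries all equal 1, which is why the limit preserves diversity.

The data are *covering* if the features of the transitions that occur infinitely often span all features. For the linear Transformer, this means that for each $k$ the recurring pairs $(i,j)$ connect the bipartite graph on targets and current nodes. Covering is much weaker than the *persistent exploration* of Wang et al. (2025), under which every transition has positive frequency.

## 3 Limitations of Off-Policy Q-Learning in Planning

### 3.1 Discussion of Existing Findings

Theorem 5.2 of Wang et al. (2025) proves convergence for a lookup table. Their Theorem 5.3 shows that, on a DAG and under persistent exploration, every stationary point of the linear Transformer represents $Q^*$. This model is also Bellman complete: $Y_Q$ is always a function of $(i,k)$ plus a function of $(j,k)$. Any failure must therefore come from the dynamics.

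We show that the failure occurs throughout the following class.

**Assumption 3.1 (Shared features).** The logits are $Q(i,j,k)=\langle w_k,\phi(i,j)\rangle$, where

$$
\langle\phi(i,j),\phi(i',j')\rangle=\kappa_0+\kappa_V\delta_{i=i'}+\kappa_M\delta_{j=j'}+\kappa_2\delta_{i=i'}\delta_{j=j'}
$$

for constants $\kappa_V,\kappa_M>0$ and $\kappa_0,\kappa_2\ge0$.

The linear Transformer has $(\kappa_0,\kappa_V,\kappa_M,\kappa_2)=(0,1,\rho,0)$. The assumption also covers a fully connected ReLU network of any depth, in the tangent kernel limit of Jacot et al. (2018), applied to the concatenated one-hot codes of $i$ and $j$. On these inputs its kernel is a strictly increasing convex function of the inner product.

### 3.2 Divergence with a Perfect Base Policy

We say that training *diverges from* a set of initial parameters if there is a constant $C$ with the following property. For every $\theta_0$ in the set and every $N\le\infty$, with probability at least $1-C\sum_{t<N}\eta_t^2$,

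$$
\|Q_t\|_\infty\ge c_1e^{cT_t}-c_2\qquad\text{for all }t<N.
$$

The constants $C,c,c_1,c_2>0$ do not depend on $N$ or on the steps. Thus small square-summable steps give $\|Q_t\|_\infty\to\infty$ with probability close to one. A small constant step $\eta$ gives growth to $e^{\Omega(1/\eta)}$. All proofs are in the appendices.

**Theorem 3.1 (Divergence).** *Let $\gamma=L=1$ and $\sigma=\mathrm{id}$.*

1. *Fix the constants in Assumption 3.1, an exploration rate $\epsilon\in(0,1)$, and a rollout length $B\ge3$. There are a DAG of depth 3 and an SFT dataset of correct paths with the following properties. An optimal SFT policy solves every training pair with probability one. Its $\epsilon$-exploring rollouts, with a $1/n$ fraction of prompts drawn uniformly from $\mathcal V^2$, satisfy persistent exploration. On these rollouts, training diverges from a neighborhood of $\theta_0=0$.*
2. *There is a single DAG on 13 nodes on which, for every $\rho\in(0,1]$, the linear Transformer diverges from $\theta_0=0$ for some stationary data of full support.*

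The mechanism is double counting. One group of plans teaches the model that a hub is good for a certain target. Another teaches it that the same hub is a good move from a certain node. When that target and that node occur together, the two credits add. Rarely sampled invalid moves feed the excess back into the labels faster than their penalty is learned.

**Takeaway 1: With shared parameters, a correct reward and persistent exploration do not make off-policy Q-learning converge.**

## 4 A Sharp Threshold for the Learning Rates

In this section $L=1$ and the data are stationary.

### 4.1 Convergence Analysis

We consider two settings, each with a horizon $h$.

- **Discounted:** $\mathcal G$ is any directed graph, $\gamma<1$, $\sigma=\mathrm{id}$, and $h=1/(1-\gamma)$. This includes cyclic domains such as Blocksworld.
- **Undiscounted:** $\mathcal G$ is a DAG of depth $H$, $\gamma=1$, $\sigma$ is the cap, and $h=10H+6$.

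**Theorem 4.1 (Convergence for every behavior distribution).** *There is an absolute constant $c_0>0$ such that the following holds in both settings. Suppose the data are covering and*

$$
\rho\le\frac1{20nh},\qquad \rho\,\sup_t\eta_t\le\frac{c_0}{h^4\log^2n}.\tag{2}
$$

*Then there are $c,C>0$ such that, from every initialization, the linear Transformer satisfies*

$$
\mathbb E\Big[\sup_t\,e^{cT_t}\|Q_t-Q^*\|_\infty\Big]\le C\|Q_0-Q^*\|_\infty.\tag{3}
$$

*The same holds for every model $Q(i,j,k)=\mathbf W^V[i,k]+\sqrt\rho\,\langle\theta',\varphi(i,j,k)\rangle$ that has $\|\varphi\|\le1$ and can represent $Q^*$, provided the first condition in (2) is replaced by $\rho\le(10n^2h)^{-2}$.*

The constants $c$ and $C$ depend on the data, but condition (2) does not. Constant steps are allowed, and they give almost sure convergence at a linear rate. The last statement shows that every model in Assumption 3.1 is stabilized by a sufficiently fast connection from the target token to the logits.

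By Theorem 3.1(2), the cap cannot be removed from the global undiscounted statement. It is inactive near $Q^*$, which gives a local result without it.

**Corollary 4.2 (Local convergence).** *On a DAG, let $\gamma=1$ and $\sigma=\mathrm{id}$. If the data are covering and (2) holds with $h=10H+6$, then $Q_t\to Q^*$ with probability at least $1-C\|Q_0-Q^*\|_\infty$.*

### 4.2 Matching Lower Bounds

**Theorem 4.3 (Sharpness of the ratio).** *Consider the linear Transformer with $\sigma=\mathrm{id}$, $n\ge60$ and $\rho\le1$. In each case below there are a DAG on $n$ nodes and stationary data of full support with the stated behavior.*

1. *If $\gamma=1-1/h$ with $h\ge40$, and $\rho\ge500/(nh)$, then training diverges from $\theta_0=0$.*
2. *If $\gamma=1$, $6\le H\le n/4$ and $\rho\ge150/(nH)$, then the DAG has depth $H$, and training diverges from a nonempty open cone whose apex is any given parameter representing $Q^*$.*

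In the second case, every stationary point identified by Wang et al. (2025) is unstable.

**Takeaway 2: Stability for all behavior distributions holds precisely when the feed-forward block learns about $nh$ times more slowly than attention, or slower still.**

## 5 A Sharp Threshold for the Process Reward

A small $\rho$ slows the learning of adjacency, and Theorem 4.1 does not cover a changing behavior policy. A different reward design removes both restrictions. In this section $\rho=\gamma=1$, the step $\eta\in(0,1/2]$ is constant, and $\sigma$ is the clip.

### 5.1 Convergence Analysis

The next theorem also allows features that depend on the path so far. A *frozen-feature model* has a finite set of contexts $x$, each with a target $i(x)$ and a current node $j(x)$. Appending a token $k\ne i(x)$ gives a context with the same target and with current node $k$, and the label bootstraps from that context. The logits are $Q(x,k)=\langle w_k,\phi(x)\rangle$ with $\|\phi(x)\|^2\le2$. For every $k$, we require $\mathbf R[i(x),k]$ and $1-\mathbf A[j(x),k]$ to be linear functions of $\phi(x)$.

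**Theorem 5.1 (Convergence for every order of the data).** *For every frozen-feature model there is a finite $G$, depending only on $\phi$, $\eta$ and $B$, with the following property. If $\mathcal G$ is a DAG and $L\ge G$, then $Q_t\to Q^*$ for every initialization and every covering sequence of batches. For the linear Transformer one can take $G=2n$.*

*Moreover, train the linear Transformer from zero on independent uniform transitions, with $L=2n$, $\eta=1/2$ and $B=1$. For $\varepsilon\in(0,1)$, the expected time after which $\|Q_t-Q^*\|_\infty\le\varepsilon$ holds forever is*

$$
O\Big(n^2\log n\,\big((H+1)\log n+\log(1/\varepsilon)\big)\Big).
$$

The first statement is deterministic, so it applies to on-policy sampling, stale rollouts and prioritized replay alike. For comparison with the second, a lookup table needs $\Omega(n^3)$ updates. Every learner needs $\Omega(n^2)$ transitions to identify an unknown graph of depth one.

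The theorem also yields learning by transitivity. Suppose the DAG is weakly connected. Train only on the $n$ states $(i,i)$ and the $n-1$ states given by the edges of a spanning tree, repeatedly trying every next token. These data are covering, although no prompt needs more than one move. After finitely many steps, the rule $Q_t>1/2$ selects exactly the correct next nodes for every source and target.

### 5.2 A Matching Lower Bound

**Theorem 5.2 (Sharpness of the penalty).** *Let $L$ be an integer with $2\le L\le n/6-3$, let $B=1$, and let $\mathcal G$ have no edges. For every sufficiently small $\eta$, there are a periodic data sequence containing all $n^3$ transitions and a nonempty open set of initializations from which the logits of the linear Transformer do not converge.*

**Takeaway 3: With clipping, a penalty of order $n$ is what makes Q-learning converge regardless of how its covering data are collected.**

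## 6 Conclusion

Process-reward Q-learning does not inherit the off-policy guarantee of a lookup table when parameters are shared. The guarantee can be restored through the learning rates or through the reward. For the linear Transformer, both requirements are now determined up to constant factors.

These results concern fixed features and worst-case data, so they are consistent with the successful experiments of Wang et al. (2025). Whether the thresholds persist with trained attention or adaptive optimizers remains open.

## A More Related Works

**RL for Transformer planning.** Ran-Milo et al. (2026) and Yang et al. (2026) analyze policy gradient on graph tasks. Mo et al. (2026) study Transformers that carry out Q-learning in context. Here Q-learning trains the weights, as in Wang et al. (2025).

**Divergence.** Off-policy divergence goes back to Baird (1995), whose features are designed for the counterexample. Gulcehre et al. (2021) give a neural example with missing data. Achiam et al. (2019) and Yue et al. (2023) relate divergence to generalization through the tangent kernel. In Theorem 3.1 the architecture, reward and exploration rate are given in advance, and the data have full support.

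**Convergence.** Existing guarantees use nonexpansive approximators (Gordon, 1995), restrictions on the behavior distribution (Melo et al., 2008; Achiam et al., 2019), or target networks (Chen et al., 2022; Zanette and Wainwright, 2022). Lee and Lim (2026) and Lee (2026) analyze linear and dueling Q-learning as switching systems. The sufficient conditions proved here permit extrapolation and require only covering from the data.

**Techniques.** Separation of time scales (Borkar, 1997), weighted maximum norms (Bertsekas and Tsitsiklis, 1996) and Chetaev's instability functions are classical. Fixed-horizon TD learning (De Asis et al., 2020) gains stability from an acyclic dependence among value functions. In Theorem 5.1, the penalty creates such a dependence along an order unknown to the learner. Lemma D.1 is a version of known results on products of contractions and projections (Amemiya and Ando, 1965; Meshulam, 1996; Güntürk and Thao, 2019). Lemma D.2 resembles majorization arguments for cup games (Kuszmaul and Narayanan, 2022).

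## B Appendix for Divergence

Throughout this appendix, Assumption 3.1 holds, $L=1$ and $\sigma=\mathrm{id}$. We write $x$ for a state and $\Phi$ for the common value of $\|\phi(x)\|$.

### B.1 A Divergence Criterion

Fix a reference parameter $\theta^\circ$. Either $\theta^\circ=0$, in which case set $\omega=1$, or $\theta^\circ$ represents $Q^*$, in which case set $\omega=0$. Call a token *admissible* at $x$ if it maximizes $Q_{\theta^\circ}(x,\cdot)$.

Let $\mu_0$ be a measure on transitions of mass at most 1, and let $D_k=\{x:\mu_0(x,k)>0\}$. Assume that the features of each $D_k$ are linearly independent. Call $k$ *idle* if $D_k$ is empty. Let $X$ be the set of states reached by nonterminal transitions in the support of $\mu_0$, and assume $X\neq\emptyset$.

Take weights $\nu(x,k)\ge0$, supported on pairs with $x\in X$ and $k$ admissible at $x$. Put $f_k=\sum_x\nu(x,k)\phi(x)$. Define $p(\cdot,k)$, supported on $D_k$, by requiring that $\sum_xp(x,k)\phi(x)$ be the orthogonal projection of $f_k$ onto the span of $\phi(D_k)$. We call $\nu$ a *certificate* if:

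- **(a)** every $x\in X$ has an admissible idle token;
- **(b)** $\gamma\sum_jp((i,j),k)>\sum_{k'}\nu((i,k),k')$ for every $(i,k)\in X$;
- **(c)** when $\omega=1$, also $\sum_{x,k}p(x,k)r(x,k)>0$.

We call $\sum_jp((i,j),k)$ the *inflow* to $(i,k)$.

**Lemma B.1.** *Given a certificate, there is $\varepsilon_0>0$, depending only on $\mu_0$, $\nu$, $\gamma$, the rewards on the support of $\mu_0$ and the kernel constants, with the following property. If stationary data satisfy*

$$
\max_k\sum_x|\mu(x,k)-\mu_0(x,k)|\le\varepsilon_0,
$$

*then training diverges from an open set. This set contains $0$ if $\omega=1$, and is a nonempty cone with apex $\theta^\circ$ if $\omega=0$.*

*Proof.* Write $z=\theta-\theta^\circ=(z_k)_k$ and $|z|=\max_k\|z_k\|$. Let $|z|_0$ be the same maximum over idle tokens. Define

$$
v(x)=\max_kQ_\theta(x,k)-\max_kQ_{\theta^\circ}(x,k).
$$

Then $|v(x)|\le\Phi|z|$, and $v(x)\ge\langle z_k,\phi(x)\rangle$ whenever $k$ is admissible at $x$. By (a),

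$$
v(x)\ge|v(x)|-2\Phi|z|_0\qquad(x\in X).\tag{4}
$$

With $C_k=\sum_x\mu_0(x,k)\phi(x)\phi(x)^\top$, the mean update direction under $\mu_0$ is

$$
F_0(z)_k=-C_kz_k+\sum_{x=(i,j)}\mu_0(x,k)\,\phi(x)\big(\omega r(x,k)+\gamma\delta_{k\ne i}v(i,k)\big).
$$

*Step 1: an expanding linear functional.* For $\lambda>0$ put $\ell_k=(\lambda I+C_k)^{-1}f_k$ and $\ell(z)=\sum_k\langle\ell_k,z_k\rangle$. As $\lambda\downarrow0$, the vector $C_k\ell_k$ tends to the projection of $f_k$. By linear independence, $\mu_0(x,k)\langle\ell_k,\phi(x)\rangle\to p(x,k)$. Fix $\lambda$ so small that (b) and (c) hold with these numbers in place of $p$.

We have $-C_k\ell_k=\lambda\ell_k-f_k$ and $\langle f_k,z_k\rangle\le\sum_x\nu(x,k)v(x)$. Hence $\ell(F_0(z))-\lambda\ell(z)$ is at least a linear combination of $\omega$ and the values $v(x)$, $x\in X$, with strictly positive coefficients. Put $S=\omega+\sum_{x\in X}|v(x)|$. By (4), there are $d,D>0$ with

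$$
\ell(F_0(z))\ge\lambda\ell(z)+dS-D|z|_0.
$$

*Step 2: an instability function.* For $0<\Delta\le\Phi^{-2}$ we have $\|I-\Delta C_k\|\le1$. Therefore $|z+\Delta F_0(z)|\le|z|+\Delta\Phi S$, while idle heads do not move. Choose $c>0$ with $2c\Phi\le d$ and $4\lambda c\le d$, and set

$$
\Psi(z)=\ell(z)-c|z|-(D/\lambda)|z|_0+c\omega.
$$

The preceding bounds give

$$
\Psi(z+\Delta F_0(z))-\Psi(z)\ge\Delta\big(\lambda\ell(z)-D|z|_0+d\omega/2\big)\ge\Delta\lambda\big(\Psi(z)+c(\omega+|z|)\big).
$$

The mean direction $F$ under $\mu$ satisfies $|F(z)-F_0(z)|\le\varepsilon_0\Phi(\omega+2\Phi|z|)$. The function $\Psi$ has Lipschitz constant at most $\sum_k\|\ell_k\|+c+D/\lambda$. So, for a sufficiently small $\varepsilon_0$ with the stated dependence,

$$
\Psi(z+\Delta F(z))\ge(1+\lambda\Delta)\Psi(z)+\tfrac12\lambda c\,\Delta\,(\omega+|z|).\tag{5}
$$

The open set is $\{\Psi>0\}$. If $\omega=1$, it contains $0$. If $\omega=0$, it is a cone. In that case take $z_k=\ell_k$ on non-idle tokens and $z_k=0$ otherwise. This vector is nonzero by (b), and it lies in the cone when $c$ is chosen small enough.

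*Step 3: sampling noise.* Fix a small $\Delta_0$. Taking $C\ge\Delta_0^{-2}$ in the definition of divergence, we may assume $\eta_t\le\Delta_0$ for all $t<N$. Cut time into blocks of total step $\Delta\in[\Delta_0,2\Delta_0]$, with possibly one shorter final block.

The sampled direction $F(z;\mathcal B)$ is Lipschitz in $z$ and has norm $O(\omega+|z|)$, uniformly in $\mathcal B$. A block that starts at $z$ therefore ends at

$$
z+\Delta F(z)+O(\Delta^2)(\omega+|z|)+\sum_{t\in\text{block}}\eta_t\big(F(z;\mathcal B_t)-F(z)\big).
$$

For small $\Delta_0$, the third term uses at most half of the margin in (5). Given $z$, the summands of the last term are independent and centered. By Chebyshev's inequality, this term uses at most the other half, except with probability $C\sum_{t\in\text{block}}\eta_t^2$.

Outside the union of these events, every full block multiplies $\Psi$ by at least $1+\lambda\Delta$. Within a block, $\omega+|z|$ changes by a bounded factor. Thus $\omega+|z_t|$ grows exponentially in $T_t$. Finally, $z_t-z_0$ lies in the span of the features, on which $\theta\mapsto Q_\theta$ is injective. The logits therefore grow exponentially too. ∎

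When $\mu_0$ is a probability measure, the lemma applies to single transitions drawn from $(1-\varepsilon_0/2)\mu_0+(\varepsilon_0/2)\,\mathrm{Unif}$. So a certificate always yields divergent data of full support.

### B.2 The Three-Hub Graph

There are three hubs $\mathsf a,\mathsf b,\mathsf c$ and two groups $I_{\mathsf a},I_{\mathsf b}$ of $m$ targets each. Every target $i$ has its own set $S_i$ of $q$ sources. Every source points to all three hubs. The hub $\mathsf c$ points to $\mathsf a$ and $\mathsf b$, and these two point to all targets. The graph has depth 3 and $3+2m(q+1)$ nodes.

For $i\in I_{\mathsf a}$ and $s\in S_i$, the demonstrated paths are

$$
s\to\mathsf a\to i\qquad\text{and}\qquad s\to\mathsf c\to\mathsf b\to i.
$$

For $i\in I_{\mathsf b}$, exchange $\mathsf a$ and $\mathsf b$. Define

$$
K_1=\kappa_V+\frac{\kappa_M+\kappa_2}{q},\qquad K_2=\kappa_V+\kappa_2+m\kappa_M,
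$$

$$
\alpha=\frac{\kappa_V}{K_1},\qquad\beta=\frac{m\kappa_M}{K_2},\qquad\Lambda=1+\frac{\alpha+\beta-1}{1+m\kappa_0(1/K_1+1/K_2)}.
$$

**Lemma B.2.** *If $\gamma^2\alpha\Lambda>1$, then every $\mu_0$ whose support is the set of demonstrated transitions has a certificate with $\theta^\circ=0$.*

*Proof.* Within each $D_k$, every state has a target or a current node shared with no other state. Since $\kappa_V,\kappa_M>0$, the features are linearly independent. The set $X$ consists of the pairs of a target and a hub. All tokens are admissible and the sources are idle, so (a) holds.

We describe $\nu$ for $i\in I_{\mathsf a}$ and extend it symmetrically. Set $\nu((i,\mathsf c),\mathsf a)=1$. The set $D_{\mathsf a}$ contains the states $(i,s)$ with $i\in I_{\mathsf a}$ and $s\in S_i$, and the states $(i',\mathsf c)$ with $i'\in I_{\mathsf b}$. Give these states projection coefficients $P/q$ and $P'$, respectively. The normal equations are

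$$
m\kappa_0(P+P')+K_1P=m\kappa_0+\kappa_V,\qquad m\kappa_0(P+P')+K_2P'=m\kappa_0+m\kappa_M.
$$

Their solution has $P+P'=\Lambda>1$. It follows that $P\le\alpha<1$ and $P'\le\beta<1$, so $P$ and $P'$ are both positive. By symmetry, the inflows to $(i,\mathsf a)$ and $(i,\mathsf b)$ are $P$ and $P'$.

Choose $\vartheta<1$ with $\vartheta\gamma^2\alpha\Lambda>1$, and set

$$
\nu((i,\mathsf a),\mathsf c)=\vartheta\gamma P,\qquad\nu((i,\mathsf b),\mathsf c)=\vartheta\gamma P'.
$$

Then (b) holds at these two states. The normal equations for the token $\mathsf c$ show that the inflow to $(i,\mathsf c)$ is

$$
\vartheta\gamma\Lambda\,\frac{2m\kappa_0+\kappa_V}{2m\kappa_0+K_1}\ge\vartheta\gamma\Lambda\alpha>\frac1\gamma.
$$

So (b) holds there as well.

Finally, give $((i,\mathsf a),i)$ a positive weight small enough to preserve (b). This transition is in the data, so its coefficient $p$ equals its weight. Its reward is 1, and all nonterminal demonstrated transitions have reward 0. This proves (c). ∎

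### B.3 Proof of Theorem 3.1

*Part 1.* Take $m=1$. As $q\to\infty$, we have $\alpha\to1$ and $\Lambda$ tends to a limit greater than 1. Fix $q$ with $\alpha\Lambda>1$. Let $n_0$ be the size of the resulting graph, and add isolated nodes until there are $n$.

The base policy uses the empirical next-node frequencies at demonstrated states and is uniform on $\mathcal V$ elsewhere. It is an optimal SFT policy in the sense of Wang et al. (2025, Theorem 3.1). From every training pair it produces one of the two demonstrated paths.

A rollout starts from a uniform training pair with probability $1-1/n$, and otherwise from a uniform element of $\mathcal V^2$. Each move is uniform on $\mathcal V$ with probability $\epsilon$, and otherwise follows the base policy. The rollout ends on moving to the target or after $B$ moves. Every transition has positive probability, so persistent exploration holds almost surely.

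Call a move *scripted* if it is drawn from the empirical frequencies, and *uniform* otherwise. Let $\mu_0$ count the moves before the first uniform move in a rollout from a training pair, in expectation and divided by $B$. It does not depend on $n$. Since $\epsilon<1$ and $B\ge3$, its support is the set of demonstrated transitions.

These initial moves contribute $(1-1/n)\mu_0$ to $\mu$. Uniform moves contribute at most $1/n$ to each token. Any other scripted move requires a random prompt or an earlier uniform move into the original $n_0$ nodes. That event has probability at most $(1+Bn_0)/n$. Hence

$$
\max_k\sum_x|\mu(x,k)-\mu_0(x,k)|\le\frac{3+Bn_0}{n}.
$$

The constant $\varepsilon_0$ does not depend on $n$, so Lemmas B.1 and B.2 apply for large $n$.

*Part 2.* Take $m=1$ and $q=4$, which gives 13 nodes. For the linear Transformer, $\alpha=4/(4+\rho)$, $\beta=\rho/(1+\rho)$ and $\Lambda=\alpha+\beta$. For $0<\rho\le1$,

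$$
\alpha\Lambda-1=\frac{8\rho-5\rho^2-\rho^3}{(4+\rho)^2(1+\rho)}>0.
$$

The same two lemmas apply. ∎

## C Appendix for the Learning-Rate Threshold

### C.1 Two Lemmas

Write $e=Q-Q^*$ and

$$
u(i,j)=\gamma\,\delta_{j\ne i}\Big(\sigma\big(\max_kQ(i,j,k)\big)-\max_kQ^*(i,j,k)\Big).
$$

Then $Q(\tau)-Y_Q(\tau)=e(\tau)-u(i,k)$ for $\tau=(i,j,k)$.

**Lemma C.1.** *In both settings there are weights $w_{ij}\in[1,5/4]$ such that, for every $Q$,*

$$
\frac{|u(i,j)|}{w_{ij}}\le\Big(1-\frac1h\Big)\max_k\frac{|e(i,j,k)|}{w_{ik}}.
$$

*Proof.* In the discounted setting take $w=1$.

In the undiscounted setting, call $k$ optimal at $(i,j)$, where $j\ne i$, if it maximizes $Q^*(i,j,\cdot)$. From a node that reaches $i$, optimal moves follow edges to nodes that reach $i$. From any other node, they follow an edge or jump to a node that reaches $i$. So a sequence of optimal moves has length at most $2H+1$.

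Let $D(i,j)$ be the greatest such length from $j$, with $D(i,i)=0$. Put $w_{ij}=1+D(i,j)/(8H+4)$. For optimal $k$ we have $w_{ik}\le(1-1/h)w_{ij}$.

Let $M$ be the maximum in the statement. Evaluating $Q$ at an optimal token gives $u(i,j)\ge-(1-1/h)w_{ij}M$. If an optimal token maximizes $Q(i,j,\cdot)$, the matching upper bound follows in the same way. Otherwise the maximizing token $k$ has a gap of at least 1 under $Q^*$. Since $\max_kQ^*(i,j,k)\ge0$,

$$
u(i,j)\le\min\{2,\ e(i,j,k)-1\}\le\tfrac23e(i,j,k)\le\tfrac56M.
$$

This suffices because $h\ge6$ and $w_{ij}\ge1$. ∎

For the models of Theorem 4.1, write $\psi(\tau)=e^V_{ik}+g_\tau$. Here $g_\tau$ is orthogonal to the coordinates of $\mathbf W^V$, and $\|g_\tau\|\le\sqrt\rho$. Define

$$
\Sigma=\sum_\tau\mu(\tau)\psi(\tau)\psi(\tau)^\top,\qquad P_t=I-\eta_t\Sigma,\qquad\Pi_{s,t}=P_s\cdots P_{t-1}.
$$

These matrices commute. Since $\|\Sigma\|\le2$, we have $0\preceq P_t\preceq I$. The following quantity bounds the effect of label errors on the slow parameters:

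$$
\Gamma=\sup_{\tau,t}\sum_{i,k}\sum_{l<t}\big|\langle g_\tau,(\Pi_{l+1,t}-\Pi_{l,t})e^V_{ik}\rangle\big|.
$$

**Lemma C.2.** *For every $\mu$ we have $\Gamma\le n^2\sqrt\rho$. For the linear Transformer, $\Gamma\le2n\rho$.*

*Proof.* In an orthonormal eigenbasis of $\Sigma$, each eigenvalue of $\Pi_{l,t}$ is monotone in $l$ and lies in $[0,1]$. By Cauchy–Schwarz, the sum over $l$ is at most $\|g_\tau\|$. Summing over $(i,k)$ gives the first bound.

For the linear Transformer, $\Sigma$ is block diagonal in the next token $k$. Fix one block, indexed by $n$ targets and $n$ current nodes. Let $D$ be diagonal, with entry $1$ on targets and $-\sqrt\rho$ on current nodes. Then $M_t=DP_tD^{-1}$ is a stochastic matrix. It moves from target $i$ to current node $j$ with probability $\eta_t\mu(i,j,k)$, and back with probability $\rho\eta_t\mu(i,j,k)$.

If $\tau$ has current node $j$ and next token $k$, symmetry of $\Pi_{l,t}$ gives

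$$
\langle g_\tau,\Pi_{l,t}e^V_{ik}\rangle=-\rho\,(M_{t-1}\cdots M_l)[i,j].
$$

Run a Markov chain from $i$ with successive kernels $M_{t-1},M_{t-2},\dots$. Its probability of being at $j$ after $m$ steps is $\sum_a\pi_aq_a(m)$. Here $\pi_a$ is the probability of first hitting $j$ at step $a$. The factor $q_a(m)$ is zero for $m<a$, and otherwise is the $(j,j)$ entry of the product of the kernels from steps $a+1,\dots,m$.

Conjugation by $D$ preserves diagonal entries. So $q_a(m)$ is a diagonal entry of a product of the matrices $P_l$, and is nonincreasing in $m\ge a$. Thus $q_a$ jumps from 0 to 1 and then decreases, and its total variation is at most 2. The same bound holds for the mixture. Only the $n$ targets in this block contribute, so $\Gamma\le2n\rho$. ∎

### C.2 Proofs of Theorem 4.1 and Corollary 4.2

We use the martingale Rosenthal inequality (Hitczenko, 1990). There is an absolute $C_0$ such that, for $p\ge2$ and martingale differences with $\mathbb E[d_l\mid\mathcal F_l]=0$,

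$$
\Big\|\sum_ld_l\Big\|_p\le C_0\,p\Big(\Big\|\sum_l\mathbb E[d_l^2\mid\mathcal F_l]\Big\|_{p/2}^{1/2}+\Big(\sum_l\mathbb E|d_l|^p\Big)^{1/p}\Big).\tag{6}
$$

Here $\|\cdot\|_p$ is the $L^p$ norm.

Let $W$ be the span of the features. Choose $\theta^*$ representing $Q^*$ with $\theta_0-\theta^*\in W$. Then $z_t=\theta_t-\theta^*\in W$ for all $t$. Split the error as

$$
e_t(\tau)=y_t(i,k)+x_t(\tau),\qquad y_t(i,k)=\langle e^V_{ik},z_t\rangle,\qquad x_t(\tau)=\langle g_\tau,z_t\rangle.
$$

Set $p=12h\log n$, $\bar\eta=\sup_t\eta_t$, and

$$
a_t=\Big\|\max_{i,j,k}|e_t(i,j,k)|/w_{ik}\Big\|_p,\qquad a_{s,t}=\max_{s\le l\le t}a_l.
$$

Each $a_t$ is finite. By equivalence of norms on $W$, the $L^p$ norm of $\|z_t\|$ is at most $C_1a_t$ for some $C_1$. By covering, some $\lambda>0$ is a lower bound both for the eigenvalues of $\Sigma$ on $W$ and for all the sums $\mu_{ik}=\sum_j\mu(i,j,k)$.

*Step 1: the slow part.* Put $\bar u_t=\sum_{i,k}u_t(i,k)e^V_{ik}$. Then $u_t(i,k)=\langle\psi(i,j,k),\bar u_t\rangle$, so (1) becomes

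$$
z_{t+1}=P_tz_t+(I-P_t)\bar u_t+\eta_t\xi_t,
$$

where $\xi_t$ is a martingale difference. Fix $\tau$ and $s\le t$, and let $g_l=\Pi_{l+1,t}g_\tau$. Iterating gives

$$
x_t(\tau)=\langle g_\tau,\Pi_{s,t}z_s\rangle+\sum_{l=s}^{t-1}\langle g_\tau,(\Pi_{l+1,t}-\Pi_{l,t})\bar u_l\rangle+\sum_{l=s}^{t-1}d_l,\qquad d_l=\eta_l\langle g_l,\xi_l\rangle.
$$

In $L^p$, the first term is at most $C_1e^{-\lambda(T_t-T_s)}a_s$. By Lemma C.1, the second is at most $\frac54\Gamma a_{s,t}$.

For the third, let $\Delta_l=\|Q_l-Y_{Q_l}\|_\infty$, so that $\|\Delta_l\|_p\le\frac52a_l$. Cauchy–Schwarz within a batch, together with $\|\psi\|^2\le2$ and $\bar\eta\le1/2$, gives

$$
\mathbb E[d_l^2\mid\mathcal F_l]\le\eta_l^2\,(g_l^\top\Sigma g_l)\,\Delta_l^2,\qquad|d_l|\le2\sqrt{\rho\bar\eta}\,\Delta_l.
$$

Also $\eta_lg_l^\top\Sigma g_l\le\|g_l\|^2-\|P_lg_l\|^2$, and $P_lg_l=g_{l-1}$. The sum telescopes, so

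$$
\sum_l\eta_l^2\,g_l^\top\Sigma g_l\le\rho\bar\eta.
$$

The first term in the parentheses of (6) is therefore at most $\frac52\sqrt{\rho\bar\eta}\,a_{s,t}$. Using $|d_l|^p\le(2\sqrt{\rho\bar\eta}\,\Delta_l)^{p-2}d_l^2$, the second is at most $5\sqrt{\rho\bar\eta}\,a_{s,t}$.

For a small absolute $c_0$, condition (2) thus bounds the noise by $a_{s,t}/(8h)$. Either hypothesis on $\rho$ gives $\Gamma\le1/(10h)$ by Lemma C.2. Hence

$$
\|x_t(\tau)\|_p\le C_1e^{-\lambda(T_t-T_s)}a_s+\frac{a_{s,t}}{4h}.\tag{7}
$$

*Step 2: the fast part.* By (1), $y_{t+1}(i,k)$ is a convex combination of $y_t(i,k)$ and the numbers $u_t(i,k)-x_t(i,j,k)$ for $(i,j,k)\in\mathcal B_t$. Each of the latter has weight $\eta_t/B$. The batch is independent of the past, so Jensen's inequality gives

$$
\mathbb E|y_{t+1}(i,k)|^p\le(1-\eta_t\mu_{ik})\,\mathbb E|y_t(i,k)|^p+\eta_t\sum_j\mu(i,j,k)\,\mathbb E|u_t(i,k)-x_t(i,j,k)|^p.
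$$

Iterating from a time $s'$ yields

$$
\|y_t(i,k)\|_p\le C_1e^{-\lambda(T_t-T_{s'})/p}a_{s'}+\max_{s'\le l\le t}\max_j\|u_l(i,k)-x_l(i,j,k)\|_p.\tag{8}
$$

*Step 3: contraction.* Combine (7), (8) and Lemma C.1, and divide by $w_{ik}\ge1$. Moving the maximum over the $n^3$ transitions inside the $L^p$ norm costs a factor $n^{3/p}=e^{1/(4h)}$. For $s\le s'\le t$ we obtain

$$
a_t\le\tfrac43C_1\Big(e^{-\lambda(T_t-T_{s'})/p}a_{s'}+2e^{-\lambda(T_{s'}-T_s)}a_s\Big)+\zeta\,a_{s,t},\tag{9}
$$

where $\zeta=e^{1/(4h)}(1-\frac1{2h})<1$.

Taking $s=s'=0$ gives $\sup_ta_t\le4C_1a_0/(1-\zeta)$. Now choose $T^*$ with $4C_1e^{-\lambda T^*/p}\le(1-\zeta)/2$. If $T_{s'}-T_s\ge T^*$ and $T_t-T_{s'}\ge T^*$, then (9) gives

$$
\sup_{l\ge t}a_l\le\frac{1+\zeta}2\,\sup_{l\ge s}a_l.
$$

Thus $a_t\le C'e^{-2cT_t}a_0$ for some $c,C'>0$.

Finally, (1) implies $\|z_{t+1}\|\le(1+4\eta_t)\|z_t\|$ on every sample path. So $\|z_t\|$ grows by a bounded factor between successive times at which $T_t$ passes an integer. Summing $e^{cT_t}a_t$ over these times proves (3). ∎

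For Corollary 4.2, apply Markov's inequality to (3). The capped process satisfies $\sup_t\|Q_t-Q^*\|_\infty\le1$ with the stated probability. On that event $Q_t\le2$ for all $t$, so the capped and uncapped processes coincide. ∎

### C.3 Proof of Theorem 4.3

Both constructions use two groups of $m$ targets, with four private sources per target, and are padded with isolated nodes. Thus

$$
\alpha=\frac4{4+\rho},\qquad\beta=\frac{m\rho}{1+m\rho}\ge\max\Big\{\frac{\min(m\rho,1)}2,\ \frac{m\rho}{1+m}\Big\}.
$$

*Part 1.* Use the three-hub graph with $m=\lfloor(n-3)/10\rfloor\ge\max(5,\,2n/25)$. Then $\beta\ge20/h$ and $\rho\le6\beta/5$. Hence

$$
\alpha(\alpha+\beta)\ge1-\frac\rho2+\frac{4\beta}5\ge1+\frac\beta5\ge1+\frac4h.
$$

So $\gamma^2\alpha\Lambda\ge(1-2/h)(1+4/h)>1$, and Lemmas B.1 and B.2 apply.

*Part 2.* Take $m=\lfloor(n-2H)/10\rfloor\ge n/30$. Build two corridors, $\mathsf a_H\to\dots\to\mathsf a_1$ and $\mathsf b_H\to\dots\to\mathsf b_1$. Every $\mathsf a_l$ points to all of $I_{\mathsf a}$, and every $\mathsf b_l$ points to all of $I_{\mathsf b}$. The sources are isolated. The depth is $H$.

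We give all definitions for $i\in I_{\mathsf a}$ and extend them symmetrically. Let $\mu_0$ be uniform on the transitions

$$
(i,s,\mathsf a_l)\quad(s\in S_i,\ l\le H),\qquad(i,\mathsf b_{l+1},\mathsf b_l)\quad(l<H).
$$

Let $\theta^\circ$ represent $Q^*$. At every state of $X$, the target token is admissible and idle, so (a) holds. The features are linearly independent as in Lemma B.2.

For $\vartheta<1$ and $1\le l<H$, set

$$
\nu((i,\mathsf a_{l+1}),\mathsf a_l)=\nu_l:=(\vartheta\alpha)^{H-1-l},\qquad\nu((i,\mathsf b_l),\mathsf a_H)=\vartheta\beta\nu_l.
$$

Both moves are admissible. The first has value 1. The second has value 0, which is optimal because $\mathsf b_l$ cannot reach $i$.

The normal equations are those of Lemma B.2 with $\kappa_0=0$. For $l<H$, they give inflow $\alpha\nu_l$ at $(i,\mathsf a_l)$ and inflow $\beta\nu_l$ at $(i,\mathsf b_l)$. So (b) holds at these states. At $(i,\mathsf a_H)$ the inflow is $\alpha\sum_l\vartheta\beta\nu_l$, and (b) reads

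$$
\beta\sum_{l=1}^{H-1}(\vartheta\alpha)^l>1.\tag{10}
$$

By Bernoulli's inequality,

$$
\sum_{l=1}^{H-1}\alpha^l=\frac4\rho\big(1-\alpha^{H-1}\big)\ge\Big(\frac1{H-1}+\frac\rho4\Big)^{-1}.
$$

We have $\beta\ge5/(2H)>2/(H-1)$ and $\beta\ge\rho/2$. Hence $\beta>1/(H-1)+\rho/4$, and (10) holds for $\vartheta$ close to 1. Lemma B.1 completes the proof. ∎

## D Appendix for the Reward Threshold

### D.1 The Effect of Bounded Labels

In a frozen-feature model, each head follows a recursion

$$
w_{t+1}=w_t-\frac\eta B\sum_x\big(\langle w_t,\phi(x)\rangle-v_t(x)\big)\phi(x).\tag{11}
$$

The sum runs over at most $B$ contexts, and $v_t(x)$ is the label. The linear part is $I-C_t$, where $C_t=\frac\eta B\sum_x\phi(x)\phi(x)^\top$ belongs to a finite family with $0\preceq C_t\preceq I$. Write $|w|_\phi=\max_x|\langle w,\phi(x)\rangle|$.

**Lemma D.1.** *There are $\zeta<1$ and $G\in[1,\infty)$, depending only on $\phi,\eta,B$, such that:*

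1. *every product of factors $I-C_t$ has norm at most $\zeta$ on the sum $U$ of the ranges of its matrices $C_t$;*
2. *if $w_0=0$ and all labels lie in $[-1,1]$, then $|w_t|_\phi\le G$ for all $t$.*

*Proof.* Only finitely many subspaces $U$ occur. A product preserves its subspace $U$ and fixes $U^\perp$ pointwise.

For part 1, induct on $\dim U$. Let $I-C$ be the first factor at which the ranges span $U$, and let $U'$ be the span before it. Decompose a unit vector of $U$ as $g'+g''$, with $g'\in U'$ and $g''\perp U'$. By induction, the earlier factors map it to $\tilde g+g''$, with $\tilde g\in U'$ and $\|\tilde g\|\le\zeta'\|g'\|$ for some $\zeta'<1$. After the factor $I-C$, the squared norm has fallen by at least

$$
(1-\zeta'^2)\|g'\|^2+(\tilde g+g'')^\top C(\tilde g+g'').
$$

This vanishes only if $g'=0$ and $Cg''=0$, which would make the vector orthogonal to $U$. By compactness and finiteness, it has a positive lower bound. Later factors do not increase the norm.

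For part 2, we first show that $\sum_t\|C_tg_t\|\le K\|g_0\|$ along every sequence $g_{t+1}=(I-C_t)g_t$, for a uniform $K$. Again induct on $\dim U$. We may assume $g_0\in U$. Cut the sequence into minimal consecutive blocks that span $U$, with possibly an incomplete last block. All factors of a complete block except its last span a proper subspace. By induction, every block contributes at most a constant times the norm at its start. These norms decrease geometrically by part 1, which proves the claim.

Now fix a context $x_0$ and a time $t$, and put $g_s=(I-C_{s+1})\cdots(I-C_{t-1})\phi(x_0)$. Then

$$
\langle\phi(x_0),w_t\rangle=\sum_{s<t}\frac\eta B\sum_xv_s(x)\langle g_s,\phi(x)\rangle.
$$

Each $\phi(x)$ in the inner sum lies in the range of $C_s$. So the $s$-th term is at most a constant times $\|C_sg_s\|$ in absolute value. Apply the claim in reversed time. ∎

**Lemma D.2.** *For the linear Transformer with $\rho=1$, Lemma D.1(2) holds with $G=2n$.*

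*Proof.* Write a head as $z=(\mathbf W^V[\cdot,k],-\mathbf W^M[\cdot,k])\in\mathbb R^{2n}$. Every logit is a difference $z_a-z_b$. Let $z(S)=\sum_{a\in S}z_a$ and $f(m)=m(2n-m)/2$. Consider the convex set

$$
\mathcal K=\Big\{z:\ \sum_az_a=0,\quad z(S)\le f(|S|)\ \text{ for all }S\Big\},
$$

which contains $0$.

Let $z\in\mathcal K$, and let $z'$ be its orthogonal projection onto $\{z_a-z_b=v\}$, where $|v|\le1$. This preserves $z_a+z_b$ and all other coordinates. So $z'(S)=z(S)$ unless $S$ contains exactly one of $a$ and $b$. In that case, with $m=|S|$,

$$
z'(S)\le\frac{z(S\cup\{a,b\})+z(S\setminus\{a,b\})+1}2\le\frac{f(m+1)+f(m-1)+1}2=f(m).
$$

Thus $z'\in\mathcal K$. Since $\eta\le1/2$, update (11) is a convex combination of $z$ and such projections, so it preserves $\mathcal K$. On $\mathcal K$ every coordinate has absolute value at most $(2n-1)/2$, which proves the bound. ∎

### D.2 Proof of Theorem 5.1

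Let $W$ be the span of the vectors $\phi(x)$. Components orthogonal to $W$ do not affect the logits, so we discard them. Choose $\chi\ge1$ such that the $|\cdot|_\phi$ operator norm on $W$ is at most $\chi$ times the Euclidean operator norm.

Define epochs as follows. Set $t_0=0$. Let $t_{m+1}$ be the first time at which, for every head, the product of the linear parts since $t_m$ has Euclidean norm at most $1/(2\chi)$ on $W$. These times are finite by covering and Lemma D.1(1). The same norm bound holds at all later times.

*Step 1: invalid moves lose their influence.* Choose $b_k$ with $\langle b_k,\phi(x)\rangle=1-\mathbf A[j(x),k]$. The shifted head $w_k+Lb_k$ follows (11) with labels in $[0,1]$. Split it into the response to its initial value and the response to the labels. If $\mathbf A[j(x),k]=0$ and $t\ge t_m$, this gives

$$
Q_t(x,k)\le-L+G+K2^{-m}\le K2^{-m},\qquad K=\chi(\|Q_0\|_\infty+L).\tag{12}
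$$

*Step 2: errors propagate only along edges.* The *level* of a token is the length of the longest path starting from it. Put $E_{-1}(m)=K2^{-m}$. For $0\le l\le H$, let $E_l(m)$ be the larger of $E_{-1}(m)$ and

$$
\sup\big\{|Q_t(x,k)-Q^*(x,k)|:\ t\ge t_m,\ \mathrm{level}(k)\le l,\ x\text{ any context}\big\}.
$$

The error of head $k$ follows (11) with labels

$$
\delta_{k\ne i}\Big(\sigma\big(\max_{k'}Q_t(x',k')\big)-\mathbf R[i,k]\Big)\in[-1,1],\tag{13}
$$

where $i=i(x)$ and $x'$ is the next context. In particular, $E_H(0)\le K+G+\chi\|Q_0-Q^*\|_\infty$.

Suppose $k\ne i$ has level at most $l$, and $t\ge t_m$. We claim that (13) has absolute value at most $E_{l-1}(m)$.

- If $k$ reaches $i$, some child of $k$ has true value 1. So the clipped maximum lies between $1-E_{l-1}(m)$ and 1.
- If $k$ does not reach $i$, all its children have true value 0, and (12) controls all other tokens. So the clipped maximum lies between 0 and $E_{l-1}(m)$.

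Restarting (11) at time $t_m$ now gives

$$
E_l(m+1)\le\tfrac12E_l(m)+G\,E_{l-1}(m).
$$

Hence $\max_{-1\le l\le H}(4G)^{-(l+1)}E_l(m)$ contracts by a factor $3/4$ in each epoch. Therefore

$$
\sup_{t\ge t_m}\|Q_t-Q^*\|_\infty\le(4G)^{H+1}(3/4)^mE_H(0).\tag{14}
$$

This proves convergence, and Lemma D.2 gives the value $G=2n$.

*Step 3: uniform sampling.* For the linear Transformer, $W$ is the sum-zero subspace in the coordinates of Lemma D.2. On it, $|w|_\phi\le\sqrt2\|w\|$ and $\|w\|\le2\sqrt{2n}\,|w|_\phi$. So we may take $\chi=4\sqrt n$, and $E_H(0)$ is polynomial in $n$.

With $\eta=1/2$ and $B=1$, each $C_t$ is an orthogonal projection. The nonzero eigenvalues of $\sum_{i,j}\phi(i,j)\phi(i,j)^\top$ are $n$ and $2n$. Hence $\mathbb EC_t\succeq I/(2n^2)$ on $W$. A product of $t$ linear parts therefore has expected squared Frobenius norm at most $2ne^{-t/(2n^2)}$ on $W$.

By Markov's inequality and a union bound over heads, each stretch of $O(n^2\log n)$ steps completes the current epoch with probability at least $1/2$. So epochs have expected length $O(n^2\log n)$. By (14), $O((H+1)\log n+\log(1/\varepsilon))$ epochs suffice. ∎

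### D.3 Proof of Theorem 5.2

On the graph without edges, write

$$
Q(i,j,k)=\delta_{k=i}-L+y_{ik}-x_{jk},\qquad u_{ik}=\delta_{k\ne i}\,\sigma\big(\max_{k'}Q(i,k,k')\big).
$$

An update on $(i,j,k)$ with $\eta=1/2$ is a projection. It preserves $y_{ik}+x_{jk}$ and sets $y_{ik}-x_{jk}=u_{ik}$. We first construct a periodic orbit of such projections.

*Step 1: three two-state heads.* Let $D=L+2$. Choose distinct nodes $o,k_1,k_2,k_3$, with indices taken modulo 3. Choose three further disjoint sets $J_c=\{j_{c,1},\dots,j_{c,2D}\}$. This uses $6L+16\le n$ nodes.

All heads other than $k_1,k_2,k_3$ have $x=y=0$. In head $k_c$, dropping the head index, set

$$
y_i=0\quad(i\ne o),\qquad x_{k_{c+1}}=0,\qquad x_j=D\quad(j\notin J_c\cup\{k_{c+1}\}).
$$

The remaining coordinates are in one of two states:

$$
\textit{down: }\ y_o=0,\ \ x_{j_{c,a}}=\frac{a-1}2;\qquad\qquad\textit{up: }\ y_o=D,\ \ x_{j_{c,a}}=\frac a2-1.
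$$

With label 1, the projections on $(o,j_{c,a},k_c)$ for $a=1,\dots,2D$ turn *down* into *up*. Indeed, the $a$-th one maps $(y_o,x_{j_{c,a}})=(\frac{a-1}2,\frac{a-1}2)$ to $(\frac a2,\frac a2-1)$. With label 0, the same projections in reverse order turn *up* into *down*.

*Step 2: the labels.* For $i\ne o$, all logits are at most $\frac32-L\le-\frac12$, so all labels are 0.

For the target $o$, the logit $Q(o,k_{c+1},k_c)$ equals 2 when head $k_c$ is up, and $-L$ when it is down. All other logits at the state $(o,k_{c+1})$ are at most $-1$. So the label of $o$ in head $k_{c+1}$ is 1 when head $k_c$ is up, and 0 when it is down.

Start with only $k_1$ up. Raise $k_2$, lower $k_1$, raise $k_3$, lower $k_2$, raise $k_1$, and lower $k_3$. Every operation has the label it needs, and the initial configuration returns.

*Step 3: covering.* Add the following projections, none of which changes the orbit.

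- In head $k_c$, use the pairs $(i,k_{c+1})$ for all $i\ne o$.
- Just before lowering head $k_c$, use $(o,j)$ in that head for all $j\notin J_c\cup\{k_{c+1}\}$. Just after lowering it, use $(o,k_{c+1})$.
- In every other head $k$, use all pairs $(i,j)$. If $k\in J_c$, do so while head $k_c$ is down. Then all logits at $(o,k)$ are at most $-1$, and all labels are 0.

In every head, the pairs used in one period now connect all targets and current nodes.

*Step 4: small steps and all transitions.* Every bootstrap maximum used on this orbit is at most $-1/2$ or at least 2. This remains true along the segment traced by each projection. So the labels are constant near the orbit, and the period map is affine there.

By Lemma D.1(1), the period map is a strict contraction along the span of the features. It therefore maps a small ball around the starting point, within that affine span, into a strictly smaller concentric ball.

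For a step $\eta<1/2$, repeat each update $N$ times. This moves the fraction $1-(1-2\eta)^N$ of the way to the projection. As $N\to\infty$, the new period map converges uniformly on the ball to the old one.

Now append one pass over all $n^3$ transitions, which moves the parameters by $O(\eta)$. For small $\eta$ and then large $N$, the ball is still mapped into itself. Directions orthogonal to the features play no role, so we obtain an open set of initializations. From each of them, $Q_t(o,k_2,k_1)$ comes close to both 2 and $-L$ in every period, and therefore does not converge. ∎
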